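\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\lang}{\mathscr{L}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Ev}{\mathsf{E}}
\newcommand{\ev}{\mathsf{e}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{The exact cost of simplifying a public assignment\\ by deterministic updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Ditmarsch and Kooi gave two normal forms for ontic change in dynamic epistemic logic. Assignments can be made one atom at a time, at the cost of fresh atoms, and they can be restricted to `true' and `false', at the cost of exponentially many events. We determine how far these costs can be reduced by sequences of deterministic updates, that is, updates with mutually exclusive preconditions. For every $n$ we give a public assignment to $n$ atoms, of modal depth two and for two agents, with the following properties. Let a sequence of deterministic updates implement it on all finite $S5$ models with $k<n$ fresh atoms. The sequence may have any length, and may borrow any number of other atoms if it restores them. (i) Some update in the sequence assigns at least $n-k$ atoms. In particular, public assignments to single atoms need $n-1$ fresh atoms. (ii) If all assignments are to `true' and `false', some update has at least $2^{n-k}$ events. (iii) If every event assigns at most one atom, some update assigns at least $2^{n-k}-1$ different atoms. Each of the three bounds is matched by a construction that works for all public assignments to $n$ atoms.
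\end{abstract}

\section{Introduction}

An event in dynamic epistemic logic can change what agents know \cite{bms}, and it can change the facts \cite{dhk,lcc,kooi}. Factual change is described by a simultaneous assignment $p_1:=\phi_1,\dots,p_n:=\phi_n$, in which the formulas $\phi_i$ may refer to knowledge. If we try to carry out such an assignment in stages, the early stages may destroy information that the later stages need. It is not always easy to tell whether this can be avoided.

\begin{example}\label{coins}
Two coins lie under cups, and Anne ($a$) and Bill ($b$) each have some information about them. Atoms $p$ and $q$ say that the first and the second coin show heads. A referee handles the coins out of sight, following a commonly known rule.
\begin{enumerate}
\item The referee exchanges the coins: $p:=q,\ q:=p$. To do this one atom at a time, it seems that she must keep a note in a third atom. She need not: with $\oplus$ for exclusive or, the sequence $p:=p\oplus q$; $q:=p\oplus q$; $p:=p\oplus q$ has the same effect.
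\item The referee makes the first coin show whether Anne knew that the coins agreed, and the second whether Bill knew it: $p:=[a](p\leftrightarrow q),\ q:=[b](p\leftrightarrow q)$. Either assignment spoils the other, and it now does so in all the states that the agents consider possible. Still no note is needed: $q:=(p\leftrightarrow q)$; $p:=[a]q$; $q:=[b]q$.
\end{enumerate}
\end{example}

Van Ditmarsch and Kooi \cite[Sections 3.2 and 3.3]{dk} gave two general ways to simplify postconditions. Applied to a public assignment to $n$ atoms, one produces an update with $2^n$ events that assigns only $\top$ and $\bot$. The other produces a sequence of updates that assign at most one atom each, using $n+1$ fresh atoms. For assignments without modalities both costs can be avoided. By a theorem of Burckel \cite{burckel,bgt,gr}, the first item of Example~\ref{coins} generalizes to all Boolean maps. Such an assignment is therefore a sequence of single assignments without fresh atoms, and so also a sequence of two-event updates that assign only $\top$ and $\bot$.

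We show that with two agents and two nested knowledge operators these savings disappear. Say that an update has branching at most $K$ if the old valuation of a state leaves at most $K$ possibilities for its new valuation. We give a public assignment $\sigma_n$ to $n$ atoms such that every sequence of deterministic updates of branching at most $K$ that implements $\sigma_n$ on finite $S5$ models with $k$ fresh atoms satisfies
\[ 2^k\cdot K\ \geq\ 2^n . \]
Both constructions of \cite{dk} turn public assignments into deterministic updates. Among such constructions, then, the $2^n$ events are optimal in the absence of fresh atoms, even if sequences are allowed, and the $n+1$ fresh atoms can be lowered to $n-1$ and no further. Our lower bound does not cover intermediate updates with overlapping preconditions, which can duplicate states.

As Example~\ref{coins} suggests, a proof cannot assume that the old values stay in the atoms where they started. They need not even stay in the states where they started: accessibility in $S5$ is symmetric, so a state can deposit information with its neighbours and retrieve it later. We therefore follow the information by means of entropy, on a tree with a random valuation. The assignment $\sigma_n$ is not reversible, so an implementation must at some point begin to forget the old valuation. We show that at that point it needs room for the old and the new values together.

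\bigskip

Section~\ref{logic} recalls the logic and defines implementations. Section~\ref{results} contains the constructions (Proposition~\ref{upper}), the lower bound (Theorem~\ref{main}), and the resulting exact costs (Corollary~\ref{exact}). Section~\ref{other} discusses related work and the origin of the techniques.

\section{A logic of ontic and epistemic change}\label{logic}

\subsection{Language, structures and semantics}

We use the logic of \cite{dk}. There is a countably infinite set $P$ of atoms and a finite set $A$ of agents, including two different agents $a$ and $b$. The language $\lang$ is built from atoms with the Boolean connectives, knowledge operators $[i]$ for $i\in A$, common knowledge operators $[B^*]$ for $B\subseteq A$, and update operators $[\U,\ev]$. It is interpreted on Kripke models $M=(S,R,V)$. An {\em $S5$ model} is one in which all relations are equivalence relations. The {\em valuation of a state} is the set of atoms true there.

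\begin{definition}[Update model]
An {\em update model} $\U=(\Ev,\mathsf{R},\pre,\post)$ has a finite non-empty set $\Ev$ of events and a relation $\mathsf{R}(i)$ on $\Ev$ for each agent. Each event $\ev$ has a precondition $\pre(\ev)\in\lang$ and a postcondition $\post(\ev):P\to\lang$. The event {\em assigns} $p$ if $\post(\ev)(p)\neq p$. The set $\dom(\U)$ of atoms assigned by some event must be finite, and we say that $\U$ assigns these atoms.

The states of $M\otimes\U$ are the pairs $(s,\ev)$ with $(M,s)\models\pre(\ev)$. Two pairs are related for an agent if both their components are, and $p$ is true at $(s,\ev)$ iff $(M,s)\models\post(\ev)(p)$. The formula $[\U,\ev]\phi$ is true at $s$ if $\pre(\ev)$ is false at $s$ or $\phi$ is true at $(s,\ev)$.

We call $\U$ {\em deterministic} if the preconditions of different events are jointly unsatisfiable (compare \cite{ba}). A {\em public assignment} has one event, which has precondition $\top$ and is related to itself for all agents.
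\end{definition}

If $\U$ is deterministic, we identify the state $(s,\ev)$ with $s$. Such an update may remove states and arrows, and it need not be public.

We use two known results. Every formula of $\lang$ is equivalent to a formula of PDL with the agents as atomic programs \cite{lcc}. PDL with converse has the finite model property \cite{hkt}.

\begin{lemma}\label{fmp}
A formula of $\lang$ that is valid on finite $S5$ models is valid on all $S5$ models. On a fixed countable frame, the truth value of a formula at a state is a Borel function of the valuation $V$.
\end{lemma}
\begin{proof}
Translate into PDL. Suppose the formula fails in an $S5$ model. Replace each agent $i$ by the program $(i\cup i^-)^*$. The result fails in the same model, hence in a finite model. Closing the relations of that model to equivalence relations gives a finite $S5$ countermodel to the original formula. The second claim follows by induction on PDL formulas and programs, since only Boolean operations and countable unions occur.
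\end{proof}

\subsection{Implementations}

\begin{definition}[Implementation]
Let $Q$ be a finite set of atoms that do not occur in $\U$. A sequence $\U_1,\dots,\U_N$ {\em implements $\U$ on $M$ with fresh atoms $Q$} if every state of either of the models
\[ M\otimes\U_1\otimes\dots\otimes\U_N \qquad\text{and}\qquad M\otimes\U \]
is bisimilar to a state of the other, when the atoms in $Q$ are disregarded.
\end{definition}

The sequence may also assign atoms outside $Q\cup\dom(\U)$. It must then give them back their original values, whatever those were. We call such atoms {\em borrowed}, and we do not count them.

\begin{definition}[Branching]
An update model $\U$ has {\em branching at most $K$} if for every $\nu\subseteq P$ there is a list of $K$ valuations such that, in every product $M\otimes\U$, if $s$ has valuation $\nu$ then the valuation of $(s,\ev)$ is on the list.
\end{definition}

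\begin{example}\label{branching}
The branching is at most
\begin{enumerate}
\item[(i)] $2^m$, if $\U$ assigns at most $m$ atoms;
\item[(ii)] the number of events, if the postconditions contain no modalities, and in particular if all assignments are to $\top$ and $\bot$;
\item[(iii)] $m+1$, if $\U$ assigns at most $m$ atoms and each event assigns at most one, since then either one atom changes its value or none does.
\end{enumerate}
\end{example}

\section{Semantic results}\label{results}

\subsection{Three constructions}

Each fresh atom can hold one of the new values in advance, so that $k$ fresh atoms reduce the problem from $n$ atoms to $n-k$. This gives the first two items below, which are small variations on \cite{dk}. The third uses a property of the Hamming code: $2^\ell-1$ bits determine an $\ell$-bit syndrome, which can be moved to any other value by flipping one bit.

\begin{proposition}\label{upper}
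Let $\U$ be a deterministic update model with set of events $\Ev$ that assigns $n$ atoms, and let $0\le k<n$. Then $\U$ is implemented on all models, with $k$ fresh atoms, by a sequence of deterministic update models of any one of the following kinds.
\begin{enumerate}
\item[(i)] Each assigns at most $n-k$ atoms. If $\U$ is a public assignment, so are all of them.
\item[(ii)] Each assigns only $\top$ and $\bot$, and has at most $2^{n-k}|\Ev|$ events.
\item[(iii)] Each assigns at most $2^{n-k}-1$ atoms, and each event assigns at most one atom.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell=n-k$, $\dom(\U)=\{p_1,\dots,p_n\}$, and $\psi_i=\bigvee_{\ev}(\pre(\ev)\wedge\post(\ev)(p_i))$.

(i) Execute the public assignments $q_i:=\psi_i$ for $\ell<i\le n$, with $q_i$ fresh. Then execute the update model $\U'$ that results from $\U$ by keeping only the assignments to $p_1,\dots,p_\ell$. Then execute $p_i:=q_i$ for $\ell<i\le n$.

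(ii) Apply the construction of \cite[Section 3.2]{dk} to each step of (i). It replaces an event by one copy for each combination of truth values of the formulas that the event assigns. The copy has that combination added to its precondition, assigns the corresponding constants, and inherits the relations. This preserves determinism, and it preserves the product up to isomorphism.

(iii) We only have to replace $\U'$. Regard $p=(p_1,\dots,p_\ell)$ and $\psi=(\psi_1,\dots,\psi_\ell)$ as vectors over $\mathbb{F}_2$. For each non-zero $j\in\mathbb{F}_2^\ell$ borrow an atom $c_j$ that has not been mentioned so far, and let $\syn=\sum_j c_j\cdot j$. Let $\chi_j$ be the Boolean combination of the $p_i$ and $\psi_i$ saying that $p+\psi=j$. Let $\rho$ be the public assignment $p:=p+\syn$. It is its own inverse, and it can be executed one atom at a time. Proceed as follows.
\begin{enumerate}
\item[1.] For each $j\ne0$ in turn, execute $c_j:=c_j\oplus\chi_j$.
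\item[2.] Execute $\rho$.
\item[3.] Execute the update model with events $(\ev,j)\in\Ev\times\mathbb{F}_2^\ell$ and relations inherited from $\Ev$, where $(\ev,j)$ has precondition $[\rho](\pre(\ev)\wedge\chi_j)$ and assigns $c_j:=\neg c_j$ (nothing, if $j=0$).
\item[4.] Execute $\rho$.
\end{enumerate}
After step 2, the precondition of $(\ev,j)$ is true exactly where $\pre(\ev)\wedge\chi_j$ was true before step 1. The update model in step 3 is deterministic, and it produces the same frame as $\U'$. Consider a surviving state at which $p,\psi,\syn$ had values $x,y,s$ before step 1. After the four steps, the pair $(p,\syn)$ has the successive values
\[ (x,\ s+x+y),\qquad (s+y,\ s+x+y),\qquad (s+y,\ s),\qquad (y,\ s). \]
The only borrowed atom that changes is $c_{x+y}$, if $x\neq y$, and it is flipped twice.
\end{proof}

With $k=0$, item (iii) says that events assigning one atom each can implement every deterministic update without any fresh atoms. The price is that different events of one update assign exponentially many different atoms. We will see that this price must be paid.

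\subsection{A hard assignment}

We now describe $\sigma_n$. The idea is to let the new values at a state depend on two large bodies of information, one reached through agent $a$ and one through agent $b$. The dependence is such that moderate independent uncertainty about both leaves the new values almost completely unpredictable.

Logarithms are to base $2$, and $H_2(t)=-t\log t-(1-t)\log(1-t)$. Fix $n\ge1$. Choose a power $\eps\le1/4$ of $1/2$ so small that
\begin{equation}\label{epsilon}
(1-2\eps)(n-\eps)-H_2(2\eps)-\eps\ \ge\ n-2^{-n}.
\end{equation}
Let $D$ be a sufficiently large power of $2$, and let $\kappa=\eps D/4$, an integer. How large $D$ must be will depend only on $n$ and $\eps$. We write $o(1)$ for a quantity bounded by a function of $n,\eps,D$ alone that tends to $0$ as $D\to\infty$.

The {\em data} of a state are the values of $p_1,\dots,p_n$. A further $3\log D$ atoms, which $\sigma_n$ reads but does not assign, encode a number in $\{1,\dots,D^3\}$, the {\em name} of the state. Different states may have the same name. A name is {\em blank} if it is at most $\eps D^3$.

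Consider an $S5$ model. The {\em profile} $S_w$ of an equivalence class $w$ of $a$ or $b$ is the set of pairs (name, data) that occur in $w$. The {\em outlook} $L_u$ of a class $u$ of one of these agents is the set of pairs
\[ (\text{name of }s,\ \text{profile of the other agent's class of }s),\qquad s\in u. \]
Let $\Lambda$ consist of the sets of at most $D$ pairs of a name and a profile with at most $D$ elements. For fixed $n$ we have $\log|\Lambda|=O(D^2\log D)$. The following is the standard existence argument for two-source extractors \cite{cg}.

\begin{lemma}\label{extractor}
There is a function $g:\Lambda\times\Lambda\to\{0,1\}^n$ such that for all $d\in\{0,1\}^n$ and all $\mu,\mu':\Lambda\to[0,2^{-\kappa}]$ of total mass at most $1$,
\[ \sum_{g(l,l')=d}\mu(l)\mu'(l')\ \le\ 2^{\eps-n}. \]
\end{lemma}
\begin{proof}
The sum is bilinear, so it suffices to consider extreme points $\mu,\mu'$. These equal $2^{-\kappa}$ on a set of at most $2^\kappa$ elements and $0$ elsewhere. This leaves at most $2^n(|\Lambda|+1)^{2\cdot2^\kappa}$ inequalities. For a uniformly random $g$, Hoeffding's inequality shows that each fails with probability at most $\exp(-2(2^{\eps-n}-2^{-n})^2\,4^\kappa)$. Since $2^\kappa$ grows exponentially in $D$, these probabilities sum to $o(1)$.
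\end{proof}

\begin{definition}[Assignment $\sigma_n$]
The public assignment $\sigma_n$ assigns $p_1,\dots,p_n$. A state with $a$-class $u$ and $b$-class $v$ receives the data $g(L_u,L_v)$ if its name is not blank and $L_u,L_v\in\Lambda$. Otherwise it receives the data $0^n$.
\end{definition}

This can be written in $\lang$. For a finite set $\Delta$ of mutually exclusive descriptions, the formula $\bigwedge_{\chi\in\Delta}\langle i\rangle\chi\wedge[i]\bigvee_{\chi\in\Delta}\chi$ says that exactly these occur in the current $i$-class. One application describes a profile, and a second describes an outlook. So the postconditions have modal depth two, and use only the modalities $[a]$ and $[b]$.

\begin{theorem}\label{main}
Suppose that a sequence of deterministic update models, each of branching at most $K$, implements $\sigma_n$ with $k$ fresh atoms on every finite $S5$ model in which these fresh atoms are false everywhere. Then $2^kK\ge2^n$.
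\end{theorem}

The proof takes the next three subsections.

\subsection{Entropy on a tree}

Let $\tree$ be the infinite $D$-regular tree, with its vertices properly coloured $a$ and $b$. It gives an $S5$ frame whose states are the {\em edges}. Two edges are indistinguishable for $a$ if they have the same endpoint of colour $a$, and likewise for $b$. Any other agents have the identity relation. Thus the vertices are the equivalence classes of $a$ and $b$, and all outlooks belong to $\Lambda$.

Let $\Gamma$ be the group of colour-preserving automorphisms of $\tree$. It is transitive on edges, and the stabilizer of a vertex induces all permutations of its neighbours. Throughout, $e$ is an edge with endpoints $u$ and $v$. Except in the expression $g(L_u,L_v)$, where $u$ has colour $a$, their roles can be exchanged.

\begin{definition}[Source, process, view]
A {\em source} is a family $x=(x_f)$ of independent and identically distributed random variables, indexed by the edges and with values in a finite set. Each $x_f$ consists of uniformly distributed data and an independent {\em context}, which includes a uniformly distributed name. We put $h=H(x_e)$. The {\em output} $y=(y_f)$ results from $x$ by changing the data according to $\sigma_n$ and keeping the contexts.

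The group $\Gamma$ acts on the product probability space of $x$. A {\em process} is a family $z=(z_f)$ of measurable functions of $x$, with values in a finite set, such that $z_{\gamma f}(\gamma x)=z_f(x)$ for $\gamma\in\Gamma$. A {\em view} is a family $Y=(Y_w)$ of finite measurable partitions of this space, indexed by the vertices, such that $Y_{\gamma w}=\gamma Y_w$.
\end{definition}

We treat partitions as random variables, and write $H$ for Shannon entropy, $I$ for mutual information, and $\vee$ for common refinement. For a process $z$ and $r\ge1$, the view $z^{[r]}$ records at $w$ the values $z_f$ on all edges $f$ with both endpoints within distance $r$ of $w$. We put $X=x^{[1]}$ and $O=y^{[1]}$. Because of the blank names,
\begin{equation}\label{lossy}
H(y_e)\le h-\eps n .
\end{equation}

We measure the room per state that a view takes up by
\[ F(Y)=\frac{H(Y_u)+H(Y_v)}{D}-I(Y_u;Y_v). \]
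This is Bowen's functional \cite{bowen}, adapted to our tree. The next lemma adapts his splitting argument, and keeps track of the remainder terms. Write $Y^+_w=Y_w\vee\bigvee_{w'\sim w}Y_{w'}$, where $\sim$ is adjacency.

\begin{lemma}\label{split}\leavevmode
\begin{enumerate}
\item[(1)] $F(z^{[r]})\le H(z_e)$ for every process $z$ and $r\ge1$.
\item[(2)] $F(Y)\ge h$ for every view $Y$ that refines $X$.
\item[(3)] For every view $Y$ and every neighbour $w\ne v$ of $u$, both $I(Y^+_u;Y^+_v\mid Y_u,Y_v)$ and $\frac12I(Y_w;Y_v\mid Y_u)$ are at most $F(Y)-F(Y^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ refine a view $Z$, and put $Y'_w=Y_w\vee\bigvee_{w'\sim w}Z_{w'}$. Call $Y'$ a {\em splitting} of $Y$. By symmetry and subadditivity,
\[ T_u:=D\,H(Z_v\mid Y_u)-H(Y'_u\mid Y_u)\ge0, \]
and likewise for $T_v$. Since $(Y_u,Y_v)$ determines $(Z_u,Z_v)$,
\[ I(Y_u,Z_v;Y_v,Z_u)=I(Y_u;Y_v)+H(Z_v\mid Y_u)+H(Z_u\mid Y_v). \]
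Substituting into the definition of $F$ gives
\begin{equation}\label{identity}
F(Y)-F(Y')=\frac{T_u+T_v}{D}+\big[\,I(Y'_u;Y'_v)-I(Y_u,Z_v;Y_v,Z_u)\,\big].
\end{equation}
The bracket is non-negative, so splitting does not increase $F$.

(1) We have $H(z^{[1]}_w)\le DH(z_e)$ for every $w$, and $I(z^{[1]}_u;z^{[1]}_v)\ge H(z_e)$. This is the case $r=1$, and $z^{[r+1]}$ is a splitting of $z^{[r]}$.

(2) Let $m=\sum_{i=0}^{r-1}(D-1)^i$. Each of $x^{[r]}_u$ and $x^{[r]}_v$ records $Dm$ independent values, of which they share $2m-1$. So $F(x^{[r]})=h$. Now $Y=Y\vee x^{[1]}$, and $Y\vee x^{[r+1]}$ is a splitting of $Y\vee x^{[r]}$. Therefore
\[ F(Y)\ \ge\ F(Y\vee x^{[r]})\ \ge\ h-H(Y_u\mid x^{[r]}_u)-H(Y_v\mid x^{[r]}_v). \]
The last two terms tend to $0$ as $r\to\infty$, by martingale convergence.

(3) Take $Z=Y$ in (\ref{identity}). The bracket is then $I(Y^+_u;Y^+_v\mid Y_u,Y_v)$. If $w_1,\dots,w_D$ are the neighbours of $u$, the chain rule and symmetry give
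\[ T_u=\sum_{i=2}^{D}I(Y_{w_i};Y_{w_1},\dots,Y_{w_{i-1}}\mid Y_u)\ \ge\ (D-1)\,I(Y_w;Y_v\mid Y_u). \qedhere\]
\end{proof}

We also need to know that a property of vertices, however it is defined from the source, is spread almost evenly over the tree. The following is a weak form of known correlation bounds \cite{bsv}.

\begin{lemma}\label{spread}
Let $(E_w)$ be measurable sets with $E_{\gamma w}=\gamma E_w$ for $\gamma\in\Gamma$. The fraction of neighbours $w$ of $u$ for which $E_w$ occurs has variance at most $1/\sqrt D$.
\end{lemma}

\begin{proof}
The square-integrable functions of $x$ with mean zero form an orthogonal sum $\bigoplus_G\mathcal{H}_G$ over the finite non-empty sets $G$ of edges. Here $\mathcal{H}_G$ is spanned by the products $\prod_{f\in G}\phi_f(x_f)$ in which each factor has mean zero. The {\em centre} of $G$ is the central vertex of the smallest subtree containing $G$; if there are two, we take the one of colour $a$. This choice commutes with $\Gamma$. For a set $B$ of vertices, let $\mathcal{P}_B$ be the projection onto the summands with centre in $B$.

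Let $w\neq w'$, and let $\chi,\chi'$ be the indicators of $E_w,E_{w'}$ minus their means. Both have norm at most $1/2$. Let $B$ be the component of $\tree-w$ containing $w'$, and $B'$ the component of $\tree-w'$ containing $w$. The stabilizer of $w$ fixes $\chi$ and permutes the $D$ components of $\tree-w$ transitively. So $\|\mathcal{P}_B\chi\|\le1/(2\sqrt D)$, and the same holds for $\|\mathcal{P}_{B'}\chi'\|$. Every vertex lies in $B$ or $B'$, and hence
\[ |\langle\chi,\chi'\rangle|\ \le\ \|\mathcal{P}_B\chi\|\,\|\chi'\|+\|\chi\|\,\|\mathcal{P}_{B'}\chi'\|\ \le\ \frac1{2\sqrt D}. \]
The variance in question is thus at most $1/(4D)+1/(2\sqrt D)$.
\end{proof}

Finally, we recall an inequality. Let $\alpha,\beta,\zeta$ be random variables with finitely many values. Their {\em decoupled law} has the same marginals on $(\alpha,\zeta)$ and on $(\beta,\zeta)$ as their true law, but makes $\alpha$ and $\beta$ independent given $\zeta$. If a set of triples has probability $\lambda$ under the true law and at most $2^{-t}$ under the decoupled law, then
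\begin{equation}\label{decouple}
I(\alpha;\beta\mid\zeta)\ \ge\ \lambda t-H_2(\lambda).
\end{equation}
Indeed, the left side is the relative entropy of the two laws, and this does not increase when we record only membership of the set.

\subsection{The cost of beginning to forget}

We measure how much of the source a view has forgotten by
\[ \Phi(Y)=\frac1D\min\{H(X_u\mid Y_u),\,H(X_v\mid Y_v)\}. \]
The view $X$ forgets nothing and has $F(X)=h$. The view $O$ has $F(O)<h$. The second item below, which is the main step of the proof, shows that there is a barrier of height almost $h+n$ in between.

\begin{proposition}\label{barrier}
For every source and every view $Y$:
\begin{enumerate}
\item[(1)] $h\le F(X\vee Y)\le F(Y)+\Phi(Y)$;
\item[(2)] if $Y$ refines $O$ and $\Phi(Y)=\eps$, then $F(Y)\ge h+n-2^{-n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $W=X\vee Y$ and $J=I(W_u;W_v)-I(Y_u;Y_v)$. Then
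\begin{equation}\label{difference}
F(W)-F(Y)=\frac{H(X_u\mid Y_u)+H(X_v\mid Y_v)}{D}-J .
\end{equation}
By the chain rule, $J=I(X_u;W_v\mid Y_u)+I(Y_u;X_v\mid Y_v)$. Both $X_u$ and $W_v$ determine $x_e$, and the $D$ edges at $u$ are symmetric. So
\begin{equation}\label{J}
J\ \ge\ I(X_u;W_v\mid Y_u)\ \ge\ H(x_e\mid Y_u)\ \ge\ H(X_u\mid Y_u)/D .
\end{equation}
This holds, with the same $J$, for every ordered pair of adjacent vertices. Item (1) follows from (\ref{difference}), (\ref{J}) and Lemma~\ref{split}(2).

For (2), we may assume that $F(Y)\le h+n$. Since $Y$ refines $O$, the value of $Y_w$ determines the contexts of all edges at $w$, and leaves at most $2^{nD}$ values for $X_w$. From (\ref{difference}) and $F(W)\ge h$ we get $J\le3n$. By item (1), and Lemma~\ref{split}(2) for $W^+$,
\begin{equation}\label{budget}
F(W)-F(W^+)\ \le\ F(Y)+\eps-h\ \le\ 2n .
\end{equation}

Let $C=(W_u,W_v)$. We show that $C$ leaves both $L_u$ and $L_v$ very uncertain. Since $C$ nevertheless determines $y_e$, the two outlooks must be strongly dependent given $C$. We write $\pi(\alpha\mid\zeta)$ for the conditional probability of the value taken by $\alpha$, given the value taken by $\zeta$. This is itself a random variable.

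\medskip\noindent{\bf Many neighbours are uncertain.}
Call a vertex $w$ {\em heavy} if $\pi(S_w\mid Y_w)\le2^{-2\kappa}$. Let $\lambda$ be the probability that $\pi(X_w\mid Y_w)\le2^{-2\kappa}$. Given $Y_w$, at most $2^{2\kappa}$ values of $X_w$ violate this last inequality. Conditioning on whether it holds, we find
\[ \eps D\ \le\ H(X_w\mid Y_w)\ \le\ 1+2\kappa+\lambda nD . \]
As $2\kappa=\eps D/2$, this gives $\lambda\ge\eps/(2n)-1/D$. With probability at least $1-1/D$ the names at $w$ are all different. The value of $Y_w$ tells whether they are, and which edge has which name. When they are different, $S_w$ and $X_w$ therefore determine each other given $Y_w$, so that $\pi(S_w\mid Y_w)=\pi(X_w\mid Y_w)$. Thus every vertex is heavy with probability at least $\eps/(2n)-2/D\ge\theta$, where $\theta=\eps/(4n)$. By Lemma~\ref{spread} and Chebyshev's inequality, with probability $1-o(1)$ the vertex $u$ has at least $\theta D/2$ heavy neighbours other than $v$.

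\medskip\noindent{\bf Few of them are revealed by $C$.}
Let $w\ne v$ be a neighbour of $u$. By (\ref{J}), Lemma~\ref{split}(3) and (\ref{budget}),
\begin{align*}
I(S_w;C\mid Y_w)&\le I(X_w;W_u\mid Y_w)+I(X_w;W_v\mid Y_w,W_u)\\
&\le J+I(W_w;W_v\mid W_u)\ \le\ 3n+4n .
\end{align*}
Call $w$ {\em revealed} if it is heavy and $\pi(S_w\mid C)>2^{-\kappa}$. This defines a set of values of the triple $(S_w,C,Y_w)$. For given values of $C$ and $Y_w$, at most $2^\kappa$ profiles qualify, and each has probability at most $2^{-2\kappa}$ given $Y_w$. So the set has probability at most $2^{-\kappa}$ under the decoupled law. By (\ref{decouple}), $w$ is revealed with probability at most $(7n+1)/\kappa$. The expected number of revealed neighbours is then at most $8nD/\kappa=32n/\eps$. By Markov's inequality, with probability $1-o(1)$ there are fewer than $\theta D/2$ of them.

\medskip\noindent{\bf Both outlooks are uncertain.}
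With probability $1-o(1)$, therefore, some neighbour $w$ of $u$ has $\pi(S_w\mid C)\le2^{-\kappa}$, and the names at $u$ are all different. These names are determined by $C$. When they are different, $C$ and $L_u$ determine $S_w$, so $\pi(L_u\mid C)\le\pi(S_w\mid C)$. The same reasoning applies at $v$. Hence, with probability $1-o(1)$,
\begin{equation}\label{uncertain}
\pi(L_u\mid C)\le2^{-\kappa}\quad\text{and}\quad\pi(L_v\mid C)\le2^{-\kappa}.
\end{equation}

\medskip\noindent{\bf The outlooks are dependent.}
Consider the set of values of $(L_u,L_v,C)$ for which (\ref{uncertain}) holds and $g(L_u,L_v)$ equals the data of $y_e$, as determined by $C$. The equality holds whenever the name of $e$ is not blank. So the set has true probability at least $1-\eps-o(1)\ge1-2\eps$. By Lemma~\ref{extractor}, applied for each value of $C$, its decoupled probability is at most $2^{\eps-n}$. By (\ref{decouple}),
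\[ I(L_u;L_v\mid C)\ \ge\ (1-2\eps)(n-\eps)-H_2(2\eps). \]
Now $W^+_u$ determines $L_u$, and $W^+_v$ determines $L_v$. By Lemma~\ref{split}(3) and (\ref{budget}), the left side is therefore at most $F(Y)+\eps-h$. The claim follows from (\ref{epsilon}).
\end{proof}

One update can take $\Phi$ from $0$ to far beyond $\eps$, since a single erased atom may have been the key to decoding many others. To show that it cannot jump over the barrier, we let it take effect on a random set of states whose density increases continuously.

\begin{proposition}\label{chain}
Let $x$ be a source with output $y$. Let $x=z^0,z^1,\dots,z^m=y$ be processes such that, for each $t$, the family $y$ is a measurable function of the family $z^t$. Then
\[ \max_{1\le t\le m}H(z^{t-1}_e,z^t_e)\ \ge\ h+n-2^{-n}. \]
\end{proposition}

\begin{proof}
Call the maximum $h^*$. Between $z^{t-1}$ and $z^t$ insert the process of pairs $(z^{t-1}_f,z^t_f)$. Every process $z$ in the longer list has $H(z_e)\le h^*$ and determines $y$. Of any two consecutive processes, one is obtained from the other by applying a fixed function at each edge.

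Let $\eta>0$. By martingale convergence there is an $r$ such that $H(O_w\mid z^{[r]}_w)\le\eta$ for all vertices $w$ and all $z$ in the list. Consider the numbers $\Phi(z^{[r]}\vee O)$. For $z=x$ we get $0$. For $z=y$, Proposition~\ref{barrier}(1), Lemma~\ref{split}(1) and (\ref{lossy}) give
\[ \Phi(y^{[r]})\ \ge\ h-F(y^{[r]})\ \ge\ h-H(y_e)\ \ge\ \eps . \]
So there are consecutive processes $z,z'$ with $\Phi(z^{[r]}\vee O)<\eps\le\Phi((z')^{[r]}\vee O)$.

For $s\in[0,1]$, add to the context of every edge $f$ an independent bit $\xi_f$ that is $1$ with probability $s$. This gives a source of entropy $h+H_2(s)$. Let $\tilde O$ be its output view, and define
\[ \tilde z_f=\begin{cases}(0,z_f)&\text{if }\xi_f=0,\\ (1,z'_f)&\text{if }\xi_f=1,\end{cases}
\qquad\qquad Y=\tilde z^{[r]}\vee\tilde O . \]
The partition $Y_w$ records the finitely many bits $\xi_f$ on which it depends. Conditioning on these bits shows that the two entropies in the definition of $\Phi(Y)$, for the new source, are polynomials in $s$. At $s=0$ and $s=1$ we recover the values of $\Phi$ for $z$ and $z'$. So we can fix $s$ with $\Phi(Y)=\eps$, and Proposition~\ref{barrier}(2) gives
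\[ F(Y)\ \ge\ h+H_2(s)+n-2^{-n}. \]

On the other hand, $\tilde z_f$ determines $\xi_f$ and the coarser of $z_f,z'_f$. Hence $H(\tilde O_w\mid\tilde z^{[r]}_w)\le\eta$. Refining a view does not decrease the mutual information in the definition of $F$, so by Lemma~\ref{split}(1),
\[ F(Y)\ \le\ F(\tilde z^{[r]})+2\eta/D\ \le\ H(\tilde z_e)+\eta\ \le\ H_2(s)+h^*+\eta . \]
Thus $h^*\ge h+n-2^{-n}-\eta$ for every $\eta>0$.
\end{proof}

\subsection{The exact costs}

It remains to run an implementation on the tree.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\U_1,\dots,\U_N$ be the sequence and $Q$ its set of fresh atoms. Let $\Pi$ be the finite set of atoms outside $Q$ that occur in $\sigma_n$ or in the sequence. It contains the data atoms, the name atoms, and all borrowed atoms.

We first check that on a finite $S5$ model with $Q$ false, the sequence removes no state and no arrow. Atoms outside $\Pi\cup Q$ have no influence on the execution and are not changed by it. We may therefore suppose that they distinguish all states. A bisimulation between the two final models can then link a state only to itself. Since $\sigma_n$ keeps all states and arrows, so does the sequence, and hence so does each of its steps. The two final valuations of each state agree on $\Pi$.

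Let $\tau_0$ be the public assignment that makes all atoms in $Q$ false. For $1\le t\le N$, let $\tau_t$ be the public assignment
\[ p:=\bigvee_{\ev}\big(\pre_t(\ev)\wedge\post_t(\ev)(p)\big)\qquad(p\in\dom(\U_t)), \]
where $\ev$ ranges over the events of $\U_t$. By the previous paragraph, $\U_t$ acts as $\tau_t$ in each of the executions considered there. So the formulas
\[ [\tau_0]\cdots[\tau_{t-1}]\bigvee_{\ev}\pre_t(\ev)\quad(1\le t\le N),\qquad
[\tau_0]\cdots[\tau_N]p\leftrightarrow[\sigma_n]p\quad(p\in\Pi) \]
are valid on finite $S5$ models. By Lemma~\ref{fmp} they are valid on the frame given by $\tree$.

Give the edges of $\tree$ independent uniformly random values $x_f\in\{0,1\}^\Pi$, and make all other atoms false. This is a source with $h=|\Pi|$. Let $z^t_f$ consist of the values of the atoms in $\Pi\cup Q$ at $f$ after $\tau_0,\dots,\tau_t$. We identify $z^0$ with $x$, and put $z^{N+1}=y$. By Lemma~\ref{fmp} and the invariance of truth under isomorphism, these are processes, and each is a Borel function of its predecessor. Here the second family of validities shows that $y_f$ is the restriction of $z^N_f$ to $\Pi$.

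Each $z^t_e$ takes at most $2^{h+k}$ values. By the first family of validities, for $1\le t\le N$ the passage from $z^{t-1}_e$ to $z^t_e$ is the effect of an executable event of $\U_t$. So $z^{t-1}_e$ leaves at most $K$ values for $z^t_e$. For $t=N+1$ it leaves one. Therefore
\[ H(z^{t-1}_e,z^t_e)\le h+k+\log K\qquad(1\le t\le N+1). \]
Proposition~\ref{chain} now gives $k+\log K\ge n-2^{-n}$. It follows that $2^kK>2^n(1-2^{-n})=2^n-1$, and $2^kK$ is an integer.
\end{proof}

\begin{corollary}\label{exact}
Let there be at least two agents, let $0\le k<n$, and fix a class of models that contains the finite $S5$ models. Every public assignment to $n$ atoms can be implemented on that class, with $k$ fresh atoms, by a sequence of
\begin{enumerate}
\item[(i)] deterministic update models that assign at most $m$ atoms each, iff $m\ge n-k$;
\item[(ii)] deterministic update models that assign only $\top$ and $\bot$ and have at most $K$ events each, iff $K\ge2^{n-k}$;
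\item[(iii)] deterministic update models that assign at most $m$ atoms each, and at most one atom per event, iff $m\ge2^{n-k}-1$.
\end{enumerate}
Item (i) also holds for sequences of public assignments. Item (ii) also holds if arbitrary postconditions without modalities are allowed.
\end{corollary}
\begin{proof}
Sufficiency is Proposition~\ref{upper}. Necessity follows from Theorem~\ref{main} and Example~\ref{branching}.
\end{proof}

\subsection{One agent only}

On $S5$ models the second agent is essential. With one agent the equivalence classes do not interact, and we can deal with them one kind at a time. We use Burckel's theorem: every map $\{0,1\}^m\to\{0,1\}^m$ is a composition of maps that each change only one fixed coordinate \cite{burckel,bgt}.

\begin{proposition}\label{oneagent}
A public assignment whose postconditions contain no modality other than $[a]$ is implemented on all $S5$ models, with two fresh atoms, by a sequence of public assignments to single atoms.
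\end{proposition}
\begin{proof}
Restrict valuations to the atoms that occur in the assignment. If $\Delta$ is the set of valuations in an $a$-class, the assignment acts on the states of that class by a Boolean map $f_\Delta$ that depends only on $\Delta$. Let $\chi_\Delta$ say that the set of valuations in the current class is $\Delta$. Begin with $q':=\bot$. For each non-empty $\Delta$ in turn, execute $q:=\neg q'\wedge\chi_\Delta$; then the single assignments for $f_\Delta$ given by Burckel's theorem, each modified to take effect only where $q$ is true; and then $q':=q'\vee q$. Every class is treated exactly once, in the round for its original set $\Delta$.
\end{proof}

\section{Comparison to other approaches}\label{other}

\paragraph*{Dynamic epistemic logic}
The two normal forms are due to van Ditmarsch and Kooi \cite{dk}, who give constructions but no quantitative lower bounds. Single assignments are primitive in \cite{dhk}, simultaneous ones in \cite{lcc,kooi}, and postconditions without modalities are used for symbolic representation in \cite{gattinger}. It is easy to see that a {\em single} update assigning only $\top$ and $\bot$ may need $2^n$ events: consider $p_1:=\neg p_1,\dots,p_n:=\neg p_n$. But that example is a sequence of $n$ such updates with two events each. The content of Corollary~\ref{exact}(ii) is that for $\sigma_n$ no deterministic sequence does better than the single update, unless it uses fresh atoms, and that each fresh atom saves exactly a factor of two.

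\paragraph*{Computation without memory}
Computing a Boolean map by overwriting one register at a time is studied in \cite{burckel,bgt,gr}. There, no additional registers are needed. Linear lower bounds appear when each register may be written only once: Bridoux \cite{bridoux} shows that about $n/3$ additional registers can then be necessary, and that $n/2+O(\log n)$ always suffice. Our lower bound allows any number of writes, and it is exact. It has a different cause, namely that one finite sequence must work in all states of arbitrarily large models.

Borrowed atoms are the analogue of the catalytic memory of Buhrman et al.\ \cite{catalytic}. They do not improve the worst case in items (i) and (ii) of Corollary~\ref{exact}, whereas our construction for item (iii) depends on them. Changing a Hamming syndrome by one flip is a familiar device, known in steganography as matrix embedding \cite{crandall}.

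\paragraph*{Entropy on trees}
The functional $F$, its monotonicity under splitting, and its value on independent variables come from Bowen's work on the $f$-invariant \cite{bowen}. Our processes are known as factors of i.i.d. See \cite{bgh} for related entropy inequalities, and \cite{bsv} for correlation bounds. Lemma~\ref{extractor} follows Chor and Goldreich \cite{cg}. Varying an erasure probability continuously is common in the analysis of iterative decoding \cite{mmu}, and interpolating to a forbidden intermediate value is the method used by Gamarnik and Sudan \cite{gs} against local algorithms. What we add is the barrier of Proposition~\ref{barrier}, and its use in Proposition~\ref{chain} to bound the memory per state of a computation of arbitrary length.

\section{Further research}

The assignment $\sigma_n$ is obtained by the probabilistic method, and its postconditions are very long. We do not know whether Theorem~\ref{main} holds for an assignment of size polynomial in $n$. Nor do we know the exact costs on $S5$ models for two agents and modal depth one. Our proof uses the second level of modalities to reach a heavy class from almost every state.

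Determinism is used to bound the information stored at a state by the number of atoms. An update with overlapping preconditions can store information in copies of a state, and a lower bound for sequences of such updates would have to charge for the copies.

The proof also depends on the expansion of the tree, through Lemma~\ref{spread}. Models that arise from particular protocols, such as card deals, have a more special structure. It would be useful to know for which classes of frames a constant number of fresh atoms suffices, as it does in Proposition~\ref{oneagent}.

\end{document}
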